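# Convex minimization below the oracle error using upper estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a compact convex set, of a sum of Lipschitz convex functions. The $k$th function is given by an oracle that can be called at any point and returns a valid cut with error at most $\bar\varepsilon^k$. Inexact bundle methods guarantee an accuracy of about $\sum_k\bar\varepsilon^k$, which is usually considered unimprovable. We show that, when the oracles also return upper estimates, the worst-case limit is exactly $\sum_k \frac{n_k}{n_k+1}\bar\varepsilon^k$, where the $k$th function depends on $n_k$ known linear forms. A deterministic cutting-plane method comes within $\delta\sum_k\bar\varepsilon^k+\gamma$ of this limit and certifies its accuracy. It needs neither the errors nor the Lipschitz constants, and its number of oracle calls is polynomial in the dimension, the number of functions, $1/\delta$, and $\log(1/\gamma)$. When there are no upper estimates and the errors are unknown, the coefficient one is optimal, even in dimension one.

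**Key words.** nonsmooth optimization, bundle methods, inexact oracles, upper models, John ellipsoid

**AMS subject classifications.** 90C25, 65K05, 52A40

## 1. Introduction

This paper determines how accurately one can solve

$$f_*=\min\Big\{f(x)=\sum_{k\in\mathcal K}f^k(x)\ :\ x\in X\Big\}\tag{1.1}$$

when the finitely many components $f^k$ cannot be computed exactly. The set $X\subset\mathbb R^n$ is known, compact, and convex, with diameter at most $D>0$, and

$$f^k(x)=g^k(E^kx),\qquad g^k:\mathbb R^{n_k}\to\mathbb R\ \text{ convex and $L^k$-Lipschitz}.\tag{1.2}$$

Here $E^k$ is a known matrix with $n_k\ge1$ orthonormal rows. We call $n_k$ the *rank* of the component; $n_k=n$ is always allowed. For a Lagrangian component $f^k(x)=\max\{(c^k-xA^k)u:u\in U^k\}$ one can take $n_k=\operatorname{rank}A^k$, which is at most the number of coupling constraints involving that block.

A Lagrangian subproblem solved to within $\bar\varepsilon^k$ gives a valid cut, which may lie up to $\bar\varepsilon^k$ below $f^k$ at the point of call. Put $\bar\varepsilon=\sum_k\bar\varepsilon^k$. Kiwiel [9] showed that a proximal bundle method finds $\bar\varepsilon$-optimal points without knowing $\bar\varepsilon$; see [4] for a unified theory. The full oracle error also appears in accuracy certificates for inexact cutting-plane methods [5].

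Van Ackooij and Frangioni [1] distinguish *faithful* oracles, which also report a valid upper estimate, from *cheating* ones, which do not. They build upper models from these estimates, yet reach about the same accuracy $\bar\varepsilon$ with both kinds. Referring to [3, Observation 2.7], they regard this accuracy as the best one can expect. This raises the question we answer: *can upper estimates improve the attainable accuracy itself, and by exactly how much?*

They can. Let $\mathcal F$ and $\mathcal C$ index the faithful and the cheating oracles. The limit is

$$\sum_{k\in\mathcal F}\frac{n_k}{n_k+1}\,\bar\varepsilon^k+\sum_{k\in\mathcal C}\bar\varepsilon^k.\tag{1.3}$$

Theorem 3.5 approaches (1.3) with polynomially many calls, provided that the oracles can be called outside $X$. Section 4 shows that no coefficient in (1.3) can be reduced, however many calls are made. For faithful components of rank one the usual bound is halved, whatever $n$ and $|\mathcal K|$ are. For large ranks the gain is small, and provably so. We know of no earlier general guarantee with a coefficient below one.

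A simple case explains the gain. Suppose that a convex $g$ is known only to take values in $[0,\varepsilon]$ on a convex body in $\mathbb R^r$, and let $x$ be the centroid of the body. By the Minkowski–Radon inequality [7], the body contains $w=x+(x-y)/r$ whenever it contains $y$. Convexity gives

$$g(x)-g(y)\le\frac r{r+1}\big(g(w)-g(y)\big)\le\frac r{r+1}\,\varepsilon.\tag{1.4}$$

The gap between an upper and a lower model misses this, because it bounds $g(x)$ and $g(y)$ separately.

The difficulty is to keep the constant in (1.4) for arbitrary functions, at a point shared by all components, with few calls. We do so with a new master problem. It fits an ellipsoid around the current point, together with an affine function that dominates the lower model there. Its analysis builds on John's contact point identities [8]. Related devices are the John ellipsoid of a log-concave function [2] and the method of inscribed ellipsoids [11]. The exact constant comes from a quadratic penalty on the position of the current point within the ellipsoid.

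Section 2 describes the oracles and the master problem. Section 3 presents and analyzes the algorithm, section 4 proves the lower bounds, and section 5 concludes.

## 2. Ingredients of the algorithm

### 2.1. The oracles

Called at $x$, the oracle of $f^k$ returns $\underline f^k$ and $z^k$ such that

$$f^k(\cdot)\ge\underline f^k+\langle z^k,\cdot-x\rangle\ \text{ on }\mathbb R^n,\qquad f^k(x)\le\underline f^k+\bar\varepsilon^k.\tag{2.1}$$

A *cheating* oracle gives no other valid information, and its $\bar\varepsilon^k$ is unknown. A *faithful* oracle also returns $\bar f^k$ with

$$f^k(x)\le\bar f^k\le\underline f^k+\bar\varepsilon^k.\tag{2.2}$$

We do not assume that a faithful oracle declares $\bar\varepsilon^k$. An oracle that does declare it can be made faithful by setting $\bar f^k=\underline f^k+\bar\varepsilon^k$. This covers the three boundedly uncooperative classes of [1, section 4]. Answers at different calls need not be related.

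Throughout, the oracles accept every $x\in\mathbb R^n$. We count only oracle calls: computations on known data, including master problems and centroids, are taken to be exact.

Since $f^k$ is constant along $\ker E^k$, every valid $z^k$ lies in the row space of $E^k$. Hence the oracle of $f^k$ is also an oracle for $g^k$.

### 2.2. The master problem

Fix a faithful component and a point $x$, and write

$$g(y)=g^k(E^kx+y),\qquad r=n_k,\qquad d=r+1,\qquad\Gamma=rd,\qquad W=[-D,D]^r.$$

The *bundle* consists of affine functions $\ell_i(y)=\beta_i+\langle z_i,y\rangle$ with flags $\kappa_i\in\{0,1\}$. It contains at least one cut of $g$, and cuts have $\kappa_i=1$. It also contains the $2r$ functions $\pm y_j-D$, which have $\kappa_i=0$. Thus $\ell_i\le\kappa_ig$ on $W$ for all $i$.

For a parameter $\varepsilon>0$, the master problem is

$$\min\Big\{\frac\Gamma\varepsilon a_0-\ln\det P+\frac d4\|p\|^2\ :\ \|Pz_i+\beta_ip-\kappa_iv\|\le\kappa_ia_0-\beta_i\ \ \forall i\Big\}.\tag{2.3}$$

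Its variables are $a_0\in\mathbb R$, $p,v\in\mathbb R^r$, and a symmetric positive definite matrix $P$. The problem is convex. To interpret it when $\|p\|<1$, put

$$w(u)=\frac{Pu}{1+\langle p,u\rangle},\qquad a(y)=a_0+\langle v-a_0p,P^{-1}y\rangle.\tag{2.4}$$

The map $w$ takes the unit ball onto an ellipsoid containing the origin. Let $h_i=Pz_i+\beta_ip-\kappa_iv$ and $m_i=\kappa_ia_0-\beta_i$. Then

$$(1+\langle p,u\rangle)\,(\kappa_ia-\ell_i)(w(u))=m_i-\langle h_i,u\rangle.$$

So the constraints $\|h_i\|\le m_i$ say that the ellipsoid lies in $W$ and that $a$ dominates all the cuts on it.

Dividing $g$, its cuts, $a_0$, and $v$ by $\varepsilon$ reduces (2.3) to the case $\varepsilon=1$. We use this normalization in Lemmas 2.1, 3.1, and 3.2.

**Lemma 2.1.** *Problem (2.3) has an optimal solution. At any optimal solution there are multipliers $c_i\ge0$, only $O(r^2)$ of them nonzero, and vectors $u_i$ with $\|u_i\|\le1$, such that $c_ih_i=c_im_iu_i$ and the numbers $\nu_i=c_i\kappa_i$, $\mu_i=c_im_i$ satisfy*

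$$\sum_i\nu_i=\Gamma,\quad\ \sum_i\nu_iu_i=0,\quad\ \sum_i\mu_iu_i=\frac d2p,\quad\ \sum_i\mu_iu_iu_i^\top=I-\frac d2pp^\top.\tag{2.5}$$

*Moreover,*

$$\mu:=\sum_i\mu_i=r-\frac d2\|p\|^2,\qquad d^2\|p\|^2\le4r,\qquad\|p\|^2\le\frac12.\tag{2.6}$$

*Proof.* The constraints with $\kappa_i=0$ imply that $\|p\|\le1$ and that every column of $P$ has norm at most $D$. Any cut bounds $a_0$ from below and bounds $v$ in terms of the other variables. Hence the feasible sublevel sets are compact. Slater's condition holds with $p=v=0$, small $P$, and large $a_0$.

Write the multiplier of the $i$th cone constraint as $(c_i,c_iu_i)$, so that the constraint contributes $c_i(\langle h_i,u_i\rangle-m_i)$ to the Lagrangian. If $c_i>0$, complementarity gives $m_i=\langle h_i,u_i\rangle$. Together with $\|h_i\|\le m_i$, this yields $h_i=m_iu_i$ and $m_i\|u_i\|^2=m_i$. With $Z=\sum_ic_iz_iu_i^\top$, stationarity reads

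$$\sum_ic_i\kappa_i=\Gamma,\qquad\sum_ic_i\kappa_iu_i=0,\qquad\sum_ic_i\beta_iu_i=-\frac d2p,\qquad Z+Z^\top=2P^{-1}.$$

These are $O(r^2)$ linear equations in the $c_i$, so Carathéodory's theorem gives the bound on the support. They also give the first three identities in (2.5). For the fourth,

$$\sum_i\mu_iu_iu_i^\top=\sum_ic_ih_iu_i^\top=PZ-\frac d2pp^\top,$$

so $PZ$ is symmetric. The matrix $A=Z-P^{-1}$ is skew, hence $PA+AP=0$. In an eigenbasis of $P$ this forces $A=0$, that is, $PZ=I$.

Taking traces gives the formula for $\mu$. If $p\ne0$, the Cauchy–Schwarz inequality applied to $\sum_i\mu_i\langle u_i,p/\|p\|\rangle$ gives

$$\frac{d^2}4\|p\|^2\le\mu\Big(1-\frac d2\|p\|^2\Big)\le r\Big(1-\frac d2\|p\|^2\Big).$$

Thus $\|p\|^2\le4r/(d^2+2rd)$. Since $d^2\ge4r$ and $2rd\ge4r$, both inequalities in (2.6) follow. □

It is convenient to encode the active constraints in the linear forms

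$$\psi_i(\lambda,Y,t)=\nu_it+\mu_i\big(\lambda-\langle p+u_i,Y\rangle\big).$$

By (2.4) and $c_ih_i=c_im_iu_i$,

$$\psi_i(1,P^{-1}y,t)=c_i\big(\kappa_i(a(y)+t)-\ell_i(y)\big).\tag{2.7}$$

By (2.5),

$$\sum_i\psi_i(\lambda,Y,t)=\Gamma t+\mu\lambda-\Big(\mu+\frac d2\Big)\langle p,Y\rangle,\qquad\sum_i\psi_i(\lambda,Y,t)\,u_i=\frac d2\lambda p-Y.\tag{2.8}$$

### 2.3. The test points

We will need upper estimates only on a few plane sections of the ellipsoid. Fix $0<\eta\le1/4$. For each $i$ with $c_i>0$, choose a finite set $T_i\subset\operatorname{span}\{u_i,p\}$ of vectors of norm at most $1-\eta$, whose convex hull contains all vectors of that span with norm at most $1-2\eta$. A regular polygon with $O(\eta^{-1/2})$ vertices suffices. Put $T=\bigcup_iT_i$. The *test points* are the $w(u)$ with $u\in T$.

## 3. The algorithm

The algorithm has two parts. The inner loop computes, for one faithful component at one point, an approximate subgradient with an error smaller than the oracle's bound. The main loop uses these vectors to solve (1.1).

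### 3.1. Presentation of the inner loop

The inputs are $\eta$ and a number $\varepsilon_0>0$. We denote the oracle's lower and upper estimates by $\underline g$ and $\bar g$.

> **0 (Initialization)** Call the oracle at $y=0$. Form the bundle from its cut and the functions $\pm y_j-D$. Set $\varepsilon\leftarrow\max\{\varepsilon_0,\bar g-\underline g\}$.
>
> **1 (Master problem)** Solve (2.3), take multipliers as in Lemma 2.1, and form $T$.
>
> **2 (Oracle calls)** Call the oracle at $w(u)$ for every $u\in T$.
>
> **3 (Stopping test)** If $\bar g\le a(w(u))+\varepsilon$ at every test point, return
> $$z=\nabla a+\frac\varepsilon\Gamma\Big(\mu+\frac d2-1\Big)P^{-1}p,\qquad\rho=\Big(\frac r{r+1}+160\eta\Big)\varepsilon,$$
> where $\mu=r-\frac d2\|p\|^2$. Otherwise select a test point where the inequality fails.
>
> **4 (Noise reduction or null step)** If $\bar g-\underline g>(1-\eta)\varepsilon$ at that point, set $\varepsilon\leftarrow\varepsilon/(1-\eta)$ (*noise reduction*). Otherwise add its cut to the bundle (*null step*). Go to Step 1.

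As in [1, 9], a parameter of the master problem grows when the oracle's answers are too coarse to give progress.

### 3.2. Correctness of the inner loop

**Lemma 3.1.** *If the inner loop returns $z$ and $\rho$, then*

$$g(y)\ge g(0)+\langle z,y\rangle-\rho\qquad\text{for all }y\in W.\tag{3.1}$$

*Proof.* Normalize $\varepsilon=1$. Fix $y\in W$, and put $Y=P^{-1}y$, $G=\langle p,Y\rangle$, and $t=g(y)-a(y)$.

We first express $-Y$ through the vectors of $T$. By (2.7), the numbers $\psi_i(1,Y,t)$ are nonnegative. Write them as $\alpha\pi_i$, where $\alpha\ge0$ and $\pi$ is a probability vector supported on $\{i:c_i>0\}$. Then (2.8) becomes

$$\Gamma t=\alpha-\mu+\Big(\mu+\frac d2\Big)G,\qquad-Y=\sum_i\pi_i\Big(\alpha u_i-\frac d2p\Big).\tag{3.2}$$

Let $N=\sum_i\pi_i\|\alpha u_i-\frac d2p\|$. Since $\|Y\|\le N$, we can write $G=\xi N$ with $|\xi|\le\|p\|$. Jensen's inequality and (3.2) give

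$$N^2\le\alpha^2-d\Big\langle p,\frac d2p-Y\Big\rangle+\frac{d^2}4\|p\|^2=\alpha^2+d\xi N-\frac{d^2}4\|p\|^2.$$

Hence $\alpha^2\ge(N-\frac d2\xi)^2$, and so

$$\alpha\ge N-\frac d2\xi.\tag{3.3}$$

By (3.2) and the choice of the $T_i$, we have $-Y=\sum_{u\in T}\lambda_uu$ with $\lambda_u\ge0$ and $\sum_u\lambda_u=N':=N/(1-2\eta)$.

We next use the upper estimates. Multiplying the last representation by $P$ gives

$$0=y+\sum_{u\in T}\lambda_u(1+\langle p,u\rangle)\,w(u).$$

The coefficients of the $w(u)$ are nonnegative and sum to $\tau':=N'-G$. By Step 3, the convex function $g-a$ is at most $1$ at each $w(u)$. Therefore $(1+\tau')(g-a)(0)\le t+\tau'$, or

$$(g-a)(0)-t\le\frac{\tau'}{1+\tau'}(1-t).\tag{3.4}$$

Put $\tau=N-G=(1-\xi)N$. Replacing $\tau'$ by $\tau$ in (3.4) costs at most $160\eta$. Indeed, $0\le\tau'-\tau\le4\eta N$, and $1+\tau\ge(1+N)/4$ by (2.6). Also (3.2) gives $-\Gamma t\le\frac32d(1+N)$, so $1-t\le\frac52(1+N)$. Consequently

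$$\Big(\frac{\tau'}{1+\tau'}-\frac\tau{1+\tau}\Big)(1-t)\le\frac{4\eta N}{(1+\tau)^2}\cdot\frac52(1+N)\le160\eta.$$

With the definition of $z$, we obtain $g(0)-g(y)+\langle z,y\rangle\le B+160\eta$, where

$$B=\frac\tau{1+\tau}(1-t)+\frac1\Gamma\Big(\mu+\frac d2-1\Big)G.$$

It remains to prove $B\le r/d$. We use first (3.2) and $\Gamma=r^2+r$, then (3.3) and $d=r+1$, and finally $\mu\le r-\frac d2\xi^2$:

$$\begin{aligned}
\Gamma(1+\tau)\Big(B-\frac rd\Big)&=\tau(r+\mu-\alpha-G)+\Big(\mu+\frac d2-1\Big)G-r^2\\
&\le-(1-\xi^2)N^2+\Big(r+\mu-\frac d2\xi^2\Big)N-r^2\\
&\le-(1-\xi^2)N^2+(2r-d\xi^2)N-r^2.
\end{aligned}$$

The last expression is a concave quadratic in $N$. Its discriminant is

$$(2r-d\xi^2)^2-4r^2(1-\xi^2)=\xi^2(d^2\xi^2-4r),$$

which is nonpositive by (2.6). Hence $B\le r/d$. □

Inequality (3.1) contains the *true* value $g(0)$, which the algorithm may never learn to within $\rho$. The inner loop bounds differences of values more tightly than it can bound the values themselves.

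### 3.3. Termination of the inner loop

All constants hidden in $O(\cdot)$ are absolute.

**Lemma 3.2.** *There is an absolute constant $c>0$ such that each null step increases the optimal value of (2.3) by at least $c\eta^2$.*

*Proof.* Normalize $\varepsilon=1$, and let $\Delta\ge0$ be the increase. We may assume $\Delta\le1$. Let $P',p',a'$ belong to the new optimal solution. Take the polar decomposition $P^{-1}P'=QU$, with $Q$ positive definite and $U$ orthogonal, and put $q=Up'$. The new ellipsoid is the image of the unit ball under

$$w'(u)=\frac{PQu}{1+\langle q,u\rangle},\qquad\text{and}\qquad(a'-a)(w'(u))=\frac{b_0+\langle b,u\rangle}{1+\langle q,u\rangle}$$

for $b_0=a'(0)-a(0)$ and some $b\in\mathbb R^r$. The new solution satisfies the old constraints. By (2.7) and homogeneity,

$$\psi_i\big(\sigma+\langle q,u\rangle,\ Qu,\ \sigma b_0+\langle b,u\rangle\big)\ge0\qquad\text{whenever }\|u\|\le\sigma.\tag{3.5}$$

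Take $(\sigma,u)=(1,u_i)$ and sum over $i$. By (2.5),

$$S:=\Gamma b_0+\mu+\frac d2\langle p,q\rangle-\operatorname{tr}Q\ge0.$$

Since $\Delta=\Gamma b_0-\ln\det Q+\frac d4(\|q\|^2-\|p\|^2)$, the formula for $\mu$ gives

$$\Delta=S+(\operatorname{tr}Q-r-\ln\det Q)+\frac d4\|q-p\|^2.$$

All three terms are nonnegative. Therefore

$$S\le\Delta,\qquad\|Q-I\|_F+\|Q^{-1}-I\|_F=O(\sqrt\Delta),\qquad\|q-p\|=O(\sqrt{\Delta/d}).$$

As $\Gamma b_0=S+\operatorname{tr}(Q-I)+\frac d2\langle p,p-q\rangle$, we also get $\Gamma|b_0|=O(\sqrt{d\Delta})$.

To bound $b$, let $e\in\mathbb R^r$ be arbitrary. Apply (3.5) with $u=u_i+e$ and $\sigma=1+\langle u_i,e\rangle+\frac12\|e\|^2$. This is allowed because $\sigma\ge\frac12(1+\|u\|^2)\ge\|u\|$. Summing over $i$ and using (2.5) and (2.8) yields

$$0\le S+\langle\tilde b,e\rangle+\frac12(\Gamma b_0+\mu)\|e\|^2,\qquad\tilde b:=\Gamma b+\mu(q-p)-\Big(\mu+\frac d2\Big)(Q-I)p.$$

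Thus $\|\tilde b\|^2\le2S(\Gamma b_0+\mu)=O(d\Delta)$, and so $\Gamma\|b\|=O(d\sqrt\Delta)$. Since $\Gamma\ge d$, we conclude that $|b_0|+\|b\|=O(\sqrt\Delta)$.

Let $w(u)$ be the test point that produced the new cut $\ell$. By Steps 3 and 4,

$$\ell(w(u))>a(w(u))+\eta.\tag{3.6}$$

Suppose that $\Delta<c\eta^2$ with $c$ sufficiently small. Then $w(u)=w'(u')$ for

$$u'=\frac{Q^{-1}u}{1+\langle p,u\rangle-\langle q,Q^{-1}u\rangle},\qquad\|u'\|\le1-\eta+O(\sqrt\Delta)\le1.$$

The point therefore lies in the new ellipsoid, where $\ell\le a'$. As $\|q\|^2\le1/2$, this gives $(\ell-a)(w(u))\le(a'-a)(w'(u'))=O(\sqrt\Delta)$. For small $c$ this contradicts (3.6). □

**Proposition 3.3.** *Let $\Lambda_k=\ln(2+(L^kD+\bar\varepsilon^k)/\varepsilon_0)$. The inner loop stops after $O(r^4\eta^{-7/2}\Lambda_k^2)$ oracle calls, with*

$$\varepsilon\le\max\{\varepsilon_0,\ \bar\varepsilon^k/(1-\eta)^2\}.\tag{3.7}$$

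*Proof.* A noise reduction requires $(1-\eta)\varepsilon<\bar\varepsilon^k$. This proves (3.7), and shows that $\varepsilon$ takes $O(\Lambda_k/\eta)$ values.

Fix one of them. The initial cut forces $a_0\ge g(0)-\varepsilon$, and Hadamard's inequality gives $\det P\le D^r$. On the other hand,

$$P=\min\{D,\varepsilon/L^k\}\,I,\qquad p=v=0,\qquad a_0=g(0)+\varepsilon$$

is feasible for every bundle. So the optimal value of (2.3) stays in an interval of length $2\Gamma+r\Lambda_k$. By Lemma 3.2 there are $O(r^2\Lambda_k/\eta^2)$ iterations for this $\varepsilon$. Each makes $|T|=O(r^2\eta^{-1/2})$ calls. □

### 3.4. The main loop

Selecting the iterate with the best estimated value could lose the whole gain, since the estimates still have error $\bar\varepsilon$. We average the iterates instead, using an accuracy certificate in the sense of [10]. The following lemma is standard.

**Lemma 3.4.** *Suppose that a procedure returns, at any $x\in X$, a vector of norm at most $V$. For $\gamma>0$, and without knowing $V$, one can call it at $O(n\ln(2+VD/\gamma))$ points $x_i\in X$, obtaining vectors $z_i$, and find convex weights $\theta_i$ such that*

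$$\sum_i\theta_i\langle z_i,x_i-y\rangle\le\gamma\qquad\text{for all }y\in X.\tag{3.8}$$

*Proof.* Work in the affine hull of $X$. Put $X_1=X$, let $x_i$ be the centroid of $X_i$, and put $X_{i+1}=\{x\in X_i:\langle z_i,x-x_i\rangle\le0\}$. Stop when $\max_{y\in X}\min_i\langle z_i,x_i-y\rangle\le\gamma$. The minimax theorem then provides the weights.

Until then every cut is nontrivial, so by Grünbaum's inequality [6] it removes at least a third of the volume. Let $\lambda=\min\{1,\gamma/(VD)\}$. After the stated number of steps, the remaining volume is less than $\lambda^{\dim X}\operatorname{vol}X$. For each $y\in X$, some point $y+\lambda(y'-y)$ with $y'\in X$ has therefore been removed, say by the $i$th cut. Then $\langle z_i,x_i-y\rangle<\lambda\langle z_i,y'-y\rangle\le\gamma$, so the stopping condition holds. □

The main loop takes tolerances $0<\delta\le1$ and $\gamma>0$, and sets $\eta=\delta/200$ and $\varepsilon_0=\gamma/(4|\mathcal K|)$. It applies Lemma 3.4, with tolerance $\gamma/2$, to the following procedure.

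> At $x_i$, run the inner loop for each $k\in\mathcal F$, and from its output $(z,\rho)$ set $z_i^k=(E^k)^\top z$ and $\rho_i^k=\rho$. For each $k\in\mathcal C$, call the oracle once at $x_i$ and let $z_i^k$ be the returned slope. Return $z_i=\sum_{k\in\mathcal K}z_i^k$.

The output of the main loop is

$$\bar x=\sum_i\theta_ix_i,\qquad\bar\rho=\frac\gamma2+\sum_i\theta_i\sum_{k\in\mathcal F}\rho_i^k.$$

**Theorem 3.5.** *Assume (1.2), and let the oracles be as in section 2.1. The algorithm, which uses neither the $L^k$ nor the $\bar\varepsilon^k$, returns $\bar x\in X$ and $\bar\rho$ such that*

$$f(\bar x)-f_*\le\bar\rho+\sum_{k\in\mathcal C}\bar\varepsilon^k,\qquad\bar\rho\le\sum_{k\in\mathcal F}\Big(\frac{n_k}{n_k+1}+\delta\Big)\bar\varepsilon^k+\gamma.$$

*With $L=\sum_kL^k$ and $\Lambda=\ln(2+|\mathcal K|(LD+\bar\varepsilon)/\gamma)$, it makes*

$$O\Big(n\,\delta^{-7/2}\Lambda^3\sum_{k\in\mathcal K}n_k^4\Big)$$

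*oracle calls. If all oracles are faithful, $\bar\rho$ is a valid a posteriori bound on the error.*

*Proof.* Put $\rho_i^k=\bar\varepsilon^k$ for $k\in\mathcal C$. If $\|y-x_i\|\le D$, then $E^k(y-x_i)\in[-D,D]^{n_k}$. So Lemma 3.1 and (2.1) give, for every $k$,

$$f^k(y)\ge f^k(x_i)+\langle z_i^k,y-x_i\rangle-\rho_i^k.\tag{3.9}$$

Take $y$ optimal for (1.1), sum over $k$, and average with the weights $\theta_i$. Convexity and (3.8) give the first inequality.

Since $\eta\le1/200$, we have $(1-\eta)^{-2}\le1+3\eta$. For $k\in\mathcal F$, (3.7) then gives

$$\rho_i^k\le\Big(\frac{n_k}{n_k+1}+\delta\Big)\bar\varepsilon^k+2\varepsilon_0,$$

which proves the second inequality.

Finally, (3.9) holds on a ball of radius $D$ around $x_i$, so $D\|z_i^k\|\le L^kD+\rho_i^k$. Lemma 3.4 thus applies with $VD\le LD+2\bar\varepsilon+\gamma$, and the main loop has $O(n\Lambda)$ iterations. Proposition 3.3 bounds the cost of each. □

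## 4. Limits of uncooperative oracles

In this section a *method* is any rule, possibly randomized, that calls the oracles any number of times and outputs a point of $X$.

### 4.1. Faithful oracles

**Theorem 4.1.** *Fix ranks $n_k$ and errors $\bar\varepsilon^k$, all known to the method, and let $n=\sum_kn_k$. For every method there is an instance of (1.1)–(1.2), with polyhedral components and faithful oracles, on which its expected error is at least*

$$\sum_{k\in\mathcal K}\frac{n_k}{n_k+1}\,\bar\varepsilon^k.$$

*Proof.* Let $\lambda_0,\dots,\lambda_r$ be the barycentric coordinates of a simplex in $\mathbb R^r$. Define on $\mathbb R^r$

$$\phi=\max\{0,-\lambda_0,\dots,-\lambda_r\},\qquad\phi_j=\max\{\phi,\,1-\lambda_j\},\quad j=0,\dots,r.$$

Then $\phi\le\phi_j\le\phi+1$ everywhere, and $\phi_j$ attains its minimum $0$ at the $j$th vertex. Since $\sum_j\lambda_j=1$,

$$\frac1{r+1}\sum_{j=0}^r\phi_j(y)\ge\frac r{r+1}\qquad\text{for all }y.\tag{4.1}$$

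Split $x$ into blocks $x^k\in\mathbb R^{n_k}$, and let $X$ be a product of such simplices. Put $f^k(x)=\bar\varepsilon^k\phi_{j_k}(x^k)$, with $j_k$ uniform in $\{0,\dots,n_k\}$. Then $f_*=0$. Let the $k$th oracle return the value and a subgradient of $\bar\varepsilon^k\phi(x^k)$, together with the upper estimate $\bar\varepsilon^k(\phi(x^k)+1)$. These answers satisfy (2.1)–(2.2) and do not depend on $j_k$.

The output is therefore independent of the $j_k$. By (4.1) the bound holds on average over them, and hence for one choice. □

In Lagrangian terms, each oracle in this example always overlooks the same feasible solution of its subproblem.

### 4.2. Cheating oracles

A method that has neither upper estimates nor an error bound must also work when the oracle happens to be exact. This removes the gain.

**Theorem 4.2.** *Let $X=[-1,1]$, let there be one $1$-Lipschitz component with a cheating oracle, and let $0<\gamma\le\bar\varepsilon\le1$. Suppose that a method has expected error at most $\gamma$ whenever the oracle is exact. Then its expected error is at least $\bar\varepsilon-2\sqrt{\gamma\bar\varepsilon}$ on some instance with oracle error $\bar\varepsilon$.*

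*Proof.* Put $\sigma=\sqrt{\gamma/\bar\varepsilon}$ and

$$\phi(x)=\max\{-x,\sigma x\},\qquad f(x)=\max\{\bar\varepsilon-x,\sigma x\}.\tag{4.2}$$

Since $\phi\le f\le\phi+\bar\varepsilon$, an exact oracle for $\phi$ is a cheating oracle for $f$ with error $\bar\varepsilon$. The output $\bar x$ has the same distribution in both cases. The guarantee for $\phi$ gives $\sigma\,\mathbb E\bar x\le\mathbb E\phi(\bar x)\le\gamma$. Hence $\mathbb Ef(\bar x)\ge\bar\varepsilon-\gamma/\sigma$, whereas $f_*\le f(\bar\varepsilon)=\sigma\bar\varepsilon$. □

*Remark* 4.3. The same functions show that Theorem 3.5 could not follow from a sharper analysis of the method in [1]. Make the oracle faithful by returning the upper estimate $\phi(x)+\bar\varepsilon$, and start that method at $0$. Its upper model never falls below $\bar\varepsilon$, which is its value at $0$, so no serious step occurs. The stability center keeps an error of at least $(1-\sigma)\bar\varepsilon$, where $\sigma$ can be arbitrarily small. With the same oracle, Theorem 3.5 certifies an error of at most about $\bar\varepsilon/2$.

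### 4.3. Mixtures of oracles

**Corollary 4.4.** *Fix the ranks and the partition $\mathcal K=\mathcal F\cup\mathcal C$, and let $\omega_k\ge0$. The following are equivalent.*

(i) *For every $\gamma>0$, some method has expected error at most $\sum_k\omega_k\bar\varepsilon^k+\gamma$ on all instances, for all values of the $\bar\varepsilon^k$.*

(ii) *$\omega_k\ge n_k/(n_k+1)$ for all $k\in\mathcal F$, and $\omega_k\ge1$ for all $k\in\mathcal C$.*

*Proof.* Assume (i), and let all components but the $k$th be zero, with exact oracles. Apply Theorem 4.1 or Theorem 4.2 to the $k$th component, adding unused variables if needed, and let $\gamma\to0$. This gives (ii).

Assume (ii). Run the algorithm with tolerances $\delta$ and $\gamma/2$, for $\delta=1,\frac12,\frac14,\dots$. Let $e^k\le\bar\varepsilon^k$ be the largest difference $\bar f^k-\underline f^k$ observed in a run, for $k\in\mathcal F$. The bound (3.7), and hence the bound on $\bar\rho$, holds with $e^k$ in place of $\bar\varepsilon^k$. Stop after the first run with $\delta\sum_{k\in\mathcal F}e^k\le\gamma/2$. The error then exceeds (1.3) by at most $\gamma$. □

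## 5. Conclusions

The worst-case accuracy attainable with boundedly uncooperative lower oracles is (1.3). Upper estimates, or equivalently for this purpose a known error bound, lower the coefficient of a component from $1$ to $n_k/(n_k+1)$. Faithful and cheating oracles therefore differ in the quality of the solutions they permit, as well as in what they allow one to certify. The gain can be obtained one component at a time, with polynomially many calls.

Some questions remain. We have counted oracle calls only, have not optimized the exponents, and make no claim about numerical performance. The inner loop calls the oracles outside $X$. Its cost is polynomial in $1/\delta$, and we do not know whether polynomial dependence on both the ranks and $\log(1/\delta)$ is possible.
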